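# A Counting Proof of the Bound on the Error Probability of Raptor Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lázaro, Liva, Paolini and Bauch bounded the probability that maximum likelihood (ML) erasure decoding of a $q$-ary Raptor code fails, in terms of the weight enumerator of its linear outer code. Their bound assumes independently generated output symbols with uniformly chosen neighbors and uniform nonzero coefficients. This paper gives a short, self-contained proof of the bound in its tighter form, over every finite field and for both fixed and random outer codes. The Krawtchouk polynomials in the bound come from one double count, in which the field is enlarged by blank symbols that are read as zero.

## I. Introduction

A fountain code can produce as many encoded symbols as a receiver needs, so the erasure rate of the channel need not be known in advance. In a Luby Transform (LT) code [1], each encoded symbol is a sparse random linear combination of the input symbols. A Raptor code [2] places an outer block code in front of an LT code. ML decoding then succeeds exactly when the received linear equations determine the outer codeword.

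The failure probability of this decoder was bounded for particular binary outer codes in [3], [4], and for $q$-ary LT codes in [5]. Building on [5], Lázaro, Liva, Paolini and Bauch [6] obtained a bound for an arbitrary linear outer code over $\mathbb F_q$. It also appears in [7] and in [8], where lower bounds and further constructions are treated.

Most of the work in [6] goes into the probability $\pi_l$ that an intermediate word of weight $l$ produces a zero output symbol. That derivation has three parts:

1. It conditions on the number of nonzero neighbors of the output symbol, which is hypergeometric once the degree is fixed.
2. It finds the probability that a sum of uniform nonzero field elements vanishes. This lemma is proved by a Fourier transform, written out for characteristic two.
3. It recombines the terms using the Chu–Vandermonde identity.

The lemma can also be obtained from closed walks in a complete graph [5], or from a recursion [9, App. D], but either replacement leaves the first and third parts in place. Another route is to apply the MacWilliams identity [10, Ch. 5] to a one-dimensional code. This moves the calculation into the proof of that identity, which is usually done with additive characters.

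In this paper all three parts are replaced by counting one set in two ways. Sums of nonzero field elements are never analyzed, and no characters, recursion or duality theorem are used. The count needs only the fact that $ca+b=0$ has exactly one solution $a$ when $c\neq0$.

The bound and the counting formula behind it are known, and the contribution is the shorter derivation. The union bound step is that of [5], [6], including the saving of a factor $q-1$, which [6] credits to [11]. The closest precedent for the double count is the proof of the MacWilliams identity by Chang and Wolf [12], who evaluate an undetected error probability in two ways. The blank symbols are a counting version of the standard description of a $q$-ary symmetric channel, in which a symbol is either left alone or replaced by a uniform one.

Section II fixes the model. The bound is proved in Section III and carried over to random outer codes in Section IV. Section V works out an example, and Section VI concludes.

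## II. Preliminaries

Let $q$ be any prime power. The outer code $\mathcal C$ is an $(h,k)$ linear code over $\mathbb F_q$ with $A_l$ codewords of Hamming weight $l$. Its encoder maps the $k$ input symbols bijectively to an intermediate word $\mathbf v\in\mathcal C$, written as a row vector.

Every output symbol has the form $\mathbf v\mathbf g$ for a random column $\mathbf g\in\mathbb F_q^h$. To draw $\mathbf g$, the LT encoder picks a degree $j$ with probability $\Omega_j$, where $1\le j\le d_{\max}\le h$. It then fills a uniformly chosen set of $j$ positions with independent uniform nonzero elements and puts zeros elsewhere. Thus, given its degree $j$, the column is uniform among the vectors of weight $j$. Different columns are drawn independently.

The erasure pattern may have any distribution that is independent of the code. The receiver collects $m=k+\delta$ output symbols, whose columns $\mathbf g_1,\dots,\mathbf g_m$ are therefore independent copies of $\mathbf g$. Decoding fails if the values $\mathbf v\mathbf g_1,\dots,\mathbf v\mathbf g_m$ do not determine $\mathbf v\in\mathcal C$. The probability of this event is denoted by $\mathsf P_{\mathsf F}$.

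For $0\le j,l\le h$, the Krawtchouk polynomials with parameters $h$ and $q$ are given by

$$
\mathcal K_j(l)=\sum_{i=0}^{j}(-1)^i\binom li\binom{h-l}{j-i}(q-1)^{j-i}.
$$

By the binomial theorem, this definition is the same as

$$
(x-1)^l(x+q-1)^{h-l}=\sum_{j=0}^{h}\mathcal K_j(l)\,x^{h-j}. \tag{1}
$$

Note that $\mathcal K_j(0)=\binom hj(q-1)^j$ is the number of vectors of weight $j$ in $\mathbb F_q^h$.

## III. Upper Bound on the Error Probability

The statement below is Theorem 2 of [6]. Omitting the factor $1/(q-1)$ gives Theorem 1 of [6].

**Theorem 1.** *For the Raptor code of Section II, with $m=k+\delta$ collected output symbols,*

$$
\mathsf P_{\mathsf F}\le\frac1{q-1}\sum_{l=1}^{h}A_l\,\pi_l^{\,m}. \tag{2}
$$

*Here $\pi_l=\Pr\{\mathbf v\mathbf g=0\}$ for any fixed $\mathbf v\in\mathbb F_q^h$ of weight $l$, and*

$$
\pi_l=\frac1q+\frac{q-1}{q}\sum_{j=1}^{d_{\max}}\Omega_j\frac{\mathcal K_j(l)}{\mathcal K_j(0)}. \tag{3}
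$$

*Proof.* Let $Z$ be the number of nonzero codewords orthogonal to all $m$ received columns. If decoding fails, two distinct codewords give the same received symbols. The $q-1$ nonzero multiples of their difference are then all counted by $Z$. Since the columns are independent,

$$
(q-1)\,\mathsf P_{\mathsf F}\le\mathbb E[Z]=\sum_{\mathbf v\in\mathcal C\setminus\{\mathbf 0\}}\Pr\{\mathbf v\mathbf g=0\}^m. \tag{4}
$$

Fix $\mathbf v$ of weight $l$, and let $N_j$ be the number of columns of weight $j$ in $\mathbb F_q^h$ that are orthogonal to $\mathbf v$. For a positive integer $x$, enlarge the alphabet $\mathbb F_q$ by $x-1$ new symbols, called *blanks*. Each blank is read as $0$ in arithmetic, but the field element $0$ is not itself a blank. We count in two ways the words $\mathbf w$ of length $h$ over this alphabet that solve $\mathbf v\mathbf w=0$.

*First count.* A zero entry can be written in $x$ ways and a nonzero entry in one way. So there are $\sum_jN_jx^{h-j}$ solutions.

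*Second count.* There are $T=(x+q-1)^h$ words in total. Of these, $B=(x-1)^l(x+q-1)^{h-l}$ are blank on the whole support of $\mathbf v$, and all such words are solutions. In any other word, take the first position $s$ in the support of $\mathbf v$ that is not blank, and let $w_s$ run through $\mathbb F_q$ with all other entries fixed. This does not change $s$, so it partitions the remaining $T-B$ words into groups of size $q$. Each group contains exactly one solution, because $v_s\ne0$.

The two counts give

$$
\sum_{j=0}^hN_jx^{h-j}=B+\frac{T-B}{q}=\frac1q\,T+\frac{q-1}{q}\,B. \tag{5}
$$

Both sides are polynomials in $x$ that agree at every positive integer, so their coefficients agree. By (1),

$$
N_j=\frac1q\,\mathcal K_j(0)+\frac{q-1}{q}\,\mathcal K_j(l).
$$

A column of degree $j$ is orthogonal to $\mathbf v$ with probability $N_j/\mathcal K_j(0)$. Averaging over the degree gives (3), and grouping the codewords in (4) by weight gives (2). $\blacksquare$

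An LT code is the case $h=k$, $\mathcal C=\mathbb F_q^k$. Then $A_l=\binom kl(q-1)^l$, and (2) becomes the upper bound of [5].

## IV. Case of Random Outer Codes

The dimension of the outer code played no role in the proof above, so the bound can be averaged over codes of different dimensions. This covers Theorem 3 of [6], where $\mathcal C$ is defined by a random $(h-k)\times h$ parity-check matrix and has dimension $k_{\mathcal C}\ge k$.

**Theorem 2.** *In the model of Section II, let $\mathcal C$ be a random linear code of length $h$ over $\mathbb F_q$, independent of the LT columns and of the erasures. Put $\mathsf A_l=\mathbb E[A_l(\mathcal C)]$. If $m=k+\delta$ output symbols are collected, the average failure probability satisfies*

$$
\bar{\mathsf P}_{\mathsf F}\le\frac1{q-1}\sum_{l=1}^{h}\mathsf A_l\,\pi_l^{\,k+\delta}.
$$

*Proof.* Inequality (2) holds for every realization of $\mathcal C$, with the same $m$ and the same $\pi_l$. Take expectations. $\blacksquare$

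For the parity-check ensembles, the conclusion also holds if the overhead is measured from the actual dimension. In that case $k_{\mathcal C}+\delta$ symbols are collected, and $\pi_l^{k_{\mathcal C}+\delta}\le\pi_l^{k+\delta}$ because $0\le\pi_l\le1$.

## V. Numerical Example

Let $\mathcal C$ be the ternary $(3,2)$ code defined by $v_1+v_2+v_3=0$, and let $\Omega_2=1$. Then $A_1=0$, $A_2=6$ and $A_3=2$. The right side of (5) equals

$$
x^3+2x^2+2x+4\quad(l=2),\qquad\qquad x^3+6x+2\quad(l=3).
$$

There are $12$ columns of weight two, so the coefficients of $x$ give $\pi_2=2/12$ and $\pi_3=6/12$. Theorem 1 yields

$$
\mathsf P_{\mathsf F}\le3\cdot6^{-m}+2^{-m}.
$$

In this example equality holds for every $m\ge1$. A column of weight two is not a multiple of $(1,1,1)^{\mathsf T}$, so the codewords orthogonal to it form a one-dimensional subspace. Hence $Z=2$ when decoding fails and $Z=0$ otherwise, and (4) is exact.

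## VI. Conclusions

The three upper bounds of [6] have been proved over every finite field from a first-moment estimate and one double count. The count also explains the form of $\pi_l$. Words that are blank on the support of the intermediate word always give a zero output, and their number is the generating function of the Krawtchouk polynomials. Among all other words, exactly one in $q$ gives a zero output.
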